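\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Largest Graph-Independent Inter-Event Time for Weighted-Average Consensus of Linear Agents with Finite Packets and Uncertain Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical linear agents $(A,B)$, which share a clock and measure their own states, must converge at exponential rate $\lambda\ge0$ to the weighted-average trajectory that Laplacian protocols produce. Each broadcast carries one of $M$ symbols and is delivered in order, after an unknown delay in a known interval of length $d$. Broadcasts of an agent must be at least $\tau$ apart. We prove that the task is solvable on every fixed directed graph with a spanning tree if and only if $(A+\lambda I,B)$ is stabilizable and $Me^{-2h\tau}+e^{-2hd}\ge1$, where $h$ is the sum of the positive real parts of the eigenvalues of $A+\lambda I$. A single self-triggered protocol attains this limit. It uses unbounded memory, but no identifiers and no global information. No deterministic protocol does better on all graphs, even if it is redesigned for each one. For graphs with $\rho$ roots, the worst-case critical factor is $2-1/\rho$ in place of $2$.
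\end{abstract}

\section{Introduction}\label{sec:intro}
Agents that cooperate over a digital network can send only finitely many bits at a time, must pause between transmissions, and do not control when their packets arrive. Event-triggered consensus \cite{Dimarogonas,Seyboth} economizes on transmissions by letting each agent choose its broadcasting instants from local data. The usual certificate that such a scheme can be implemented is a positive lower bound on the inter-event times. This paper determines how large that bound can be.

Our starting point is the theorem of Garcia, Cao, Wang, and Casbeer \cite{Garcia}. For controllable linear agents on a directed graph with a spanning tree, their model-based protocol gives exponential consensus with a positive minimum inter-event time. The design needs spectral information about the Laplacian, and each packet is a real vector. The inter-event bound depends on the graph and on the initial states. A known constant delay is allowed if it is small enough.

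Other protocols for directed graphs were given in \cite{Yang,Liu}. Adaptive gains removed the need for global information, for undirected and leader-follower graphs in \cite{ChengLi} and for directed graphs in \cite{LiSun}. Qian and Wan \cite{QianWan} combined a fully distributed design with a uniform positive minimum inter-event time, and Berneburg and Nowzari \cite{Berneburg} made this time designable for single integrators. These results are sufficient conditions for particular protocols with real-valued data. Consensus with finite packets was studied in \cite{LiFu,YouXie,Qiu}, and with event triggering in \cite{ChenLing}, for specified classes of agents or controllers. We know of no earlier result that gives the best inter-event time over all protocols for general linear agents.

More is known for a single feedback loop. Convergence at rate $\lambda$ requires $h$ nats per unit time, where $h$ is the sum of the positive real parts of the eigenvalues of $A+\lambda I$ \cite{Tatikonda,Liberzon}. Part of this information can be carried by the event times \cite{Kofman,Pearson}. Khojasteh, Tallapragada, Cort\'es, and Franceschetti \cite{Khojasteh} quantified how an unknown delay erodes that part for a threshold rule.

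We keep the agents, the graphs, the common clock, and the consensus trajectory of \cite{Garcia}. We allow only $M$ different packets, delivered in order with arbitrary delays in a known interval $[d_0,d_0+d]$. If $(A+\lambda I,B)$ is stabilizable and $h,d>0$, we prove that the largest minimum inter-event time that deterministic protocols can guarantee on all graphs with a spanning tree is exactly
\begin{equation}\label{eq:taustar}
\tau^*=\frac1{2h}\ln\frac{M}{1-e^{-2hd}}.
\end{equation}
This value does not depend on the graph, the number of agents, the initial states, or $d_0$. It is attained by one protocol that uses neither identifiers nor global information. The factor $2$ says that consensus on arbitrary networks needs exactly twice the data rate of a single loop.

The protocol is a coding scheme with self-triggered broadcasts, and is not a retuning of the threshold rule of \cite{Garcia}. It uses unbounded memory, and its transients may be large. The matching impossibility result covers all deterministic event-triggered, self-triggered, and periodic rules.

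Several tools are borrowed. Lemma~\ref{lem:count} is Shannon's count of words with unequal letter durations \cite{Shannon}, and related zero-error timing codes appear in \cite{Kovacevic}. Views and quotient graphs are standard in anonymous computing \cite{Yamashita,Boldi}. Splitting a sum among several collecting nodes is the idea behind all-reduce algorithms \cite{Patarasuk,ZhouSun}. The reduction of synchronization to agreement on an initial condition is used in \cite{Scardovi}. The lower bound uses the rectangle property of communication protocols \cite{Kushilevitz}, in the entropy form familiar from secure computation \cite{Data}.

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:suff} constructs the protocol, and Section~\ref{sec:nec} proves that it is optimal. Section~\ref{sec:example} revisits the example of \cite{Garcia}, and Section~\ref{sec:concl} gives conclusions.

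\section{Preliminaries}\label{sec:prelim}
\textit{Notation}. Shannon entropy and mutual information, in nats, are written $H(\cdot)$ and $I(\cdot\,;\cdot)$. We use Fano's inequality \cite{Cover}: if $S$ takes values in a finite set $\Gamma$ and can be guessed from $Y$ with error probability at most $\varepsilon$, then $H(S\mid Y)\le\ln2+\varepsilon\ln|\Gamma|$.

\subsection{Graph Theory}
Let $\mathcal G$ be a fixed directed graph on $\mathcal V=\{1,\dots,N\}$. Agent $j$ is a \emph{neighbor} of $i$ if there is an edge from $j$ to $i$. Agent $i$ numbers its $N_i$ incoming links, called \emph{ports}, in an arbitrary way, and $i(l)$ is the neighbor at port $l$. The Laplacian is given by $(\mathcal Lv)_i=\sum_l(v_i-v_{i(l)})$.

A \emph{root} is an agent with directed paths to all others. All graphs below have a spanning tree, which means that the number $\rho$ of roots is positive. Then there is a unique vector $r$ with $r^T\mathcal L=0$ and $\sum_jr_j=1$. Its entries are positive at the roots and zero elsewhere \cite{RenBeard}, and they are rational because $\mathcal L$ is an integer matrix. These facts remain true with loops and parallel edges.

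\subsection{Problem Statement}
The agents obey
\begin{equation}\label{eq:agents}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n.
\end{equation}
Each agent knows the time and its own state. Communication is subject to the following rules, with known parameters $M\in\{1,2,\dots\}$, $\tau>0$, and $d_0,d\ge0$.
\begin{enumerate}
\item A broadcast carries one of $M$ symbols, the same on all outgoing links. For $M=1$ it has no payload.
\item Broadcasts of one agent are at least $\tau$ apart.
\item Each packet reaches each receiver after a delay in $[d_0,d_0+d]$. Every link preserves the order of packets. The delays are otherwise arbitrary and unknown.
\end{enumerate}

A \emph{protocol} gives each agent a deterministic causal rule that produces a locally integrable input and broadcasts obeying 1) and 2). Causal means that $x_i(t)$ and the broadcasts of agent $i$ in $[0,t]$ are Borel functions of $x_i(0)$ and of the arrival times, ports, and symbols of the packets it receives before $t$. In general the rule may depend on $i$ and on $\mathcal G$. The protocol is \emph{fully distributed} if all agents on all graphs use the same rule, whose only prior information about the graph is the agent's own number of ports.

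Let $\xi=\sum_jr_jx_j(0)$. A protocol achieves \emph{consensus with rate $\lambda\ge0$} on $\mathcal G$ if
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}e^{\lambda t}\|x_i(t)-e^{At}\xi\|=0
\end{equation}
for all agents, all initial states, and all admissible delays. The case $\lambda=0$ is asymptotic consensus.

The trajectory in \eqref{eq:goal} is the one reached in \cite{Garcia}, where $\sum_jr_ju_j=0$. On an undirected graph, $\xi$ is the average initial state. Some condition on the limit is needed, because otherwise each agent could steer itself to zero without communicating.

We work in a real Jordan basis of $A$. Let $\alpha_\nu$ be the real part of the eigenvalue that belongs to coordinate $\nu$, and put
\[
h_\nu=\max\{\alpha_\nu+\lambda,0\},\qquad h=\sum_{\nu=1}^nh_\nu.
\]
The Jordan form gives a constant $c_A$ such that, for all $v\in\mathbb R^n$ and $t\ge0$,
\begin{align}
\|e^{At}v\|&\le c_A(1+t)^n\max_\nu e^{\alpha_\nu t}|v_\nu|,\label{eq:up}\\
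\max_\nu e^{\alpha_\nu t}|v_\nu|&\le c_A(1+t)^n\|e^{At}v\|.\label{eq:down}
\end{align}
For $q>0$, let $C(q)$ be the unique positive solution of
\begin{equation}\label{eq:cap}
Me^{-C(q)\tau}+e^{-C(q)q}=1.
\end{equation}
The function $C(q)$ is continuous and tends to $\infty$ as $q\to0$. We set $C(0)=\infty$ and write $C=C(d)$.

\section{Fully distributed consensus with directed graphs and finite packets}\label{sec:suff}
The protocol has three layers. The first converts the broadcasts into rounds of error-free communication. The second uses two bits per round to learn the structure of the network. The third uses the remaining bits to compute $\xi$ with increasing precision.

\subsection{Broadcasting Instants}
Fix $q>0$. A \emph{letter} is a pair $(m,\sigma)$, where $m\ge0$ is an integer and $\sigma$ is one of the $M$ symbols. Its \emph{duration} is $\tau+mq$. Let $W_q(T)$ be the number of words, including the empty word, of total duration at most $T$.

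\begin{lemma}\label{lem:count}
For all $T\ge0$,
\[
e^{C(q)(T-\tau)}\le W_q(T)\le(1+T/\tau)e^{C(q)T}.
\]
\end{lemma}

\textit{Proof}. Put $c=C(q)$, and give a word of duration $D$ the weight $e^{-cD}$. By \eqref{eq:cap}, the letters have total weight $Me^{-c\tau}/(1-e^{-cq})=1$. Hence the words with any fixed number of letters have total weight one. A word counted by $W_q(T)$ has at most $T/\tau$ letters and weight at least $e^{-cT}$. This proves the upper bound.

The lower bound is clear for $T<\tau$. The letters of duration greater than $T$ have total weight at most $Me^{-cT}/(1-e^{-cq})=e^{-c(T-\tau)}$. Splitting off the first letter of a word and using induction on $\lfloor T/\tau\rfloor$, we get
\[
W_q(T)\ge1+e^{c(T-\tau)}\big(1-e^{-c(T-\tau)}\big)=e^{c(T-\tau)}.\quad\square
\]

Let $t_k=k(k-1)/2$. \emph{Round} $k\ge1$ is the interval $[t_k,t_{k+1})$, which has length $k$.

\begin{lemma}\label{lem:round}
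There are integers $b_k\ge0$ with
\[
\liminf_{k\to\infty}\,(b_k\ln2)/k\ge C
\]
such that, under rules 1)--3), an agent can choose any string of $b_k$ bits at each time $t_k$ and have all its receivers decode it by time $t_{k+1}$.
\end{lemma}

\textit{Proof}. Let $q=d+1/k$ and $T=k-d_0-d$. If $T<0$, the agent stays silent and $b_k=0$. Otherwise let $b_k=\lfloor\log_2W_q(T)\rfloor$, and fix an injection from the bit strings to the words of duration at most $T$. To send $(m_1,\sigma_1)(m_2,\sigma_2)\cdots$, the agent broadcasts $\sigma_l$ at time
\begin{equation}\label{eq:events}
t_k+(l-1)\tau+(m_1+\dots+m_l)q.
\end{equation}
The last broadcast occurs by $t_k+T-\tau$ and arrives by $t_{k+1}-\tau$. Thus rule 2) holds within and across rounds, and every packet arrives in its own round.

A receiver subtracts $t_k+(l-1)\tau+d_0$ from the $l$th arrival time of the round, divides by $q$, and rounds down. Since $d<q$, the result is $m_1+\dots+m_l$, so the word is recovered. The estimate for $b_k$ follows from Lemma~\ref{lem:count} and $C(d+1/k)\to C$. $\square$

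\subsection{Learning the Network}
For $k\ge0$ define
\[
\ell_\nu(k)=\big\lceil h_\nu t_k/\ln2+k^{3/2}\big\rceil.
\]
For $v\in\mathbb R^n$, let $[v]_k$ be obtained by rounding each $v_\nu$ down to a multiple of $2^{-\ell_\nu(k)}$. Put
\[
\xi^{(k)}=\sum_jr_j[x_j(0)]_k.
\]
Then $|\xi_\nu-\xi^{(k)}_\nu|\le2^{-\ell_\nu(k)}$.

The \emph{names} of agent $i$ are defined recursively. The name $\eta_i(0)$ is empty, and
\begin{align*}
\eta_i(m+1)=\big(&\eta_i(m),\ [x_i(0)]_{m+1},\\
&\eta_{i(1)}(m),\dots,\eta_{i(N_i)}(m)\big).
\end{align*}
Names are finite objects, and we fix a prefix-free binary code for them. In each round with $b_k\ge2$, two bits are reserved to signal ``0'', ``1'', or ``idle''. Rounds with $b_k<2$ are not used. Through the reserved bits, agent $i$ sends $\eta_i(0),\eta_i(1),\dots$ in order. It forms $\eta_i(m+1)$ once it has sent $\eta_i(m)$ and received $\eta_j(m)$ from every neighbor $j$. Since $b_k\to\infty$, induction on $m$ shows that every name is formed in finite time.

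The partition of $\mathcal V$ by the value of $\eta_i(m)$ can only become finer as $m$ grows. It is therefore constant for $m\ge m_0$, where $m_0$ may depend on the initial states. We call its cells \emph{classes} and write $\bar\imath$ for the class of $i$. Two agents in one class have the same initial state and the same number of ports, and their neighbors at each port are in a common class.

We can thus define a \emph{quotient graph} $\bar{\mathcal G}$ on the classes, in which the neighbor of $\bar\imath$ at port $l$ is the class of $i(l)$. It may have loops and parallel edges. Write $x_a(0)$ for the common initial state in class $a$. Order the classes by comparing, lexicographically, the codes of their names at the least $m$ for which these differ.

Paths in $\mathcal G$ project to walks in $\bar{\mathcal G}$. Conversely, by following ports backward, a path that ends at $\bar\imath$ lifts to a walk that ends at $i$. Hence the roots of $\bar{\mathcal G}$ are exactly the classes that contain a root of $\mathcal G$, and their number $\bar\rho$ satisfies $1\le\bar\rho\le\rho$.

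Let $\Pi$ be the $0$--$1$ matrix that records which class contains each agent, and let $\bar{\mathcal L}$ be the Laplacian of $\bar{\mathcal G}$. Then $\mathcal L\Pi=\Pi\bar{\mathcal L}$, so $\bar r^T=r^T\Pi$ is the normalized left null vector of $\bar{\mathcal L}$. Consequently
\begin{equation}\label{eq:quot}
\xi^{(k)}=\sum_a\bar r_a[x_a(0)]_k.
\end{equation}

The \emph{map} of agent $i$ is the subgraph of $\bar{\mathcal G}$ induced by $\bar\imath$ and the classes with a path to $\bar\imath$. It includes the ports and the order of these classes, and has $\bar\imath$ marked. The map contains every path of $\bar{\mathcal G}$ that ends in one of its vertices. It therefore determines the root classes, their weights $\bar r_a$, and the directed distances $\dist(a,b)$ from $a$ to $b$ in $\bar{\mathcal G}$ for all its vertices $a,b$.

\begin{lemma}\label{lem:map}
There is a procedure, independent of $\mathcal G$ and $i$, that computes from $\eta_i(2m)$ a guess for the map of agent $i$ and for $\xi^{(m)}$. The guess is correct whenever $m\ge\max\{m_0,N\}$.
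\end{lemma}

\textit{Proof}. Follow a sequence of $s\le m$ ports backward from $i$, ending at an agent $j$. The name $\eta_i(2m)$ contains $\eta_j(2m-s)$ at the corresponding position, and hence contains $\eta_j(m)$.

Take as vertices the distinct names $\eta_j(m)$ found with $s<m$. Declare $\eta_{j(l)}(m)$ to be the neighbor of $\eta_j(m)$ at port $l$, and mark $\eta_i(m)$. Order the vertices using the earlier names they contain. If the result is a well-defined graph with a spanning tree, evaluate \eqref{eq:quot} on it with $k=m$. Otherwise make no guess.

For $m\ge N$, every agent with a path to $i$ is found. For $m\ge m_0$, the names $\eta_j(m)$ correspond one-to-one to classes. When both hold, the guess is correct. $\square$

Each agent uses the most recent guess available at the start of the round, and we call $m$ the \emph{index} of that guess. The indices tend to infinity, and from some round $k_0$ on all guesses in use are correct. The agents do not need to know $k_0$.

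\subsection{Computing and Tracking the Consensus Trajectory}
We describe the rules in terms of the true map. Each agent applies them to its current guess.

\emph{Block} $k\ge1$ of a vector $v$ consists of the binary digits of the fractional part of $v_\nu$ in positions $\ell_\nu(k-1)+1,\dots,\ell_\nu(k)$, for all $\nu$. It represents $[v]_k-[v]_{k-1}$ and has $hk/\ln2+O(\sqrt k)$ digits. In each coordinate, cut the block into $\bar\rho$ consecutive pieces whose lengths differ by at most one, longer pieces first. Assign the pieces to the root classes in order.

For a root class $\gamma$, let $z_a(k,\gamma)\in\mathbb Z^n$ consist of the pieces of block $k$ of $x_a(0)$ assigned to $\gamma$, read as nonnegative integers. Let $w$ be the least common denominator of the $\bar r_a$, and define the \emph{total}
\[
S(k,\gamma)=\sum_aw\bar r_az_a(k,\gamma).
\]
By \eqref{eq:quot}, the $\bar\rho$ totals of block $k$ determine $\xi^{(k)}-\xi^{(k-1)}$: multiply each entry by the place value of its piece, sum over $\gamma$, and divide by $w$.

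For a root class $a\ne\gamma$, let $\pi_\gamma(a)$ be the first class that has $a$ as a neighbor and is one step closer to $\gamma$. This class has a path to $\gamma$, so it is a root. Thus $\pi_\gamma$ defines a tree on the root classes, directed toward $\gamma$, and all correct maps give the same tree. For every $k$ and $\gamma$, an agent of class $a$ acts as follows.

\textit{Collection}. If $a$ is a root class, then at the start of round $k+\bar\rho-\dist(a,\gamma)$ the agent forms
\begin{equation}\label{eq:partial}
s_a=w\bar r_az_a(k,\gamma)+\sum_{b:\ \pi_\gamma(b)=a}s_b.
\end{equation}
It reads each $s_b$ from the previous round at its first port with a neighbor of class $b$. If $a\ne\gamma$, it sends $s_a$ in the current round. If $a=\gamma$, it stores $s_a$ as the total $S(k,\gamma)$.

\textit{Distribution}. The agent sends $S(k,\gamma)$ in round $k+\bar\rho+\dist(\gamma,a)$. If $a\ne\gamma$, it first reads and stores this total. It takes it from the previous round at its first port whose class $b$ satisfies $\dist(\gamma,b)=\dist(\gamma,a)-1$.

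Each vector is sent as a self-delimiting \emph{record}, tagged with $k$, the rank of $\gamma$ among the root classes, and its type (partial sum or total). Three conventions make the rules well defined while guesses are wrong. A step is skipped if an input is missing. A record is dropped if an entry lies outside $[0,w2^l)$, where $l$ is the length of the corresponding piece; correct records always pass this test. If the records of a round do not fit into the unreserved bits, none of them is sent.

At the start of each round, the agent takes its guess for $\xi^{(m)}$, where $m$ is its current index. It adds the increments given by its stored totals for blocks $m+1,m+2,\dots$, and stops before the first block for which a total is missing. Let $\xi_i(t)$ be the result, held constant during the round. An agent that has no guess yet sends no records and sets $\xi_i=0$. The control input is
\begin{equation}\label{eq:input}
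u_i(t)=K\big(x_i(t)-e^{At}\xi_i(t)\big).
\end{equation}

\begin{theorem}\label{th:suff}
Assume that $(A+\lambda I,B)$ is stabilizable, and choose $K$ such that $A+\lambda I+BK$ is Hurwitz. The protocol above is fully distributed, and all its inter-event times are at least $\tau$. It achieves consensus with rate $\lambda$ on every graph with a spanning tree whose number of roots $\rho$ satisfies
\begin{equation}\label{eq:suff}
C>(2-1/\rho)h.
\end{equation}
On these graphs, $e^{\lambda t}u_i(t)\to0$ as well.
\end{theorem}

\textit{Proof}. The rules use only $(A,B,\lambda,M,\tau,d_0,d)$ and local data, and Lemma~\ref{lem:round} gives the inter-event bound. Fix a graph satisfying \eqref{eq:suff}, and fix the initial states.

We first show that the records eventually fit. In a round $\kappa\ge k_0$, an agent of class $a$ sends at most one total for each root class $\gamma$. If $a$ is a root class, it also sends at most one partial sum for each $\gamma\ne a$. This makes at most $2\bar\rho-1$ records. Each belongs to a block $k<\kappa$, so it takes at most $h\kappa/(\bar\rho\ln2)+O(\sqrt\kappa)$ bits, including its tag and delimiters. Since $\bar\rho\le\rho$, the agent needs at most
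\[
(2-1/\rho)\,h\kappa/\ln2+O(\sqrt\kappa)
\]
bits. By \eqref{eq:suff} and Lemma~\ref{lem:round}, there is a $k_1\ge k_0$ such that this is at most $b_\kappa-2$ for all $\kappa\ge k_1$.

Next, whatever guess an agent uses, it handles block $k$ only in rounds later than $k$. Hence every step for a block $k\ge k_1$ is carried out with a correct map and with enough bits. By induction on decreasing $\dist(a,\gamma)$, every agent of a root class $a$ receives the inputs of \eqref{eq:partial} on time, and $s_a$ is the sum of $w\bar r_bz_b(k,\gamma)$ over the subtree of $a$. In particular, $s_\gamma=S(k,\gamma)$. By induction on $\dist(\gamma,a)$, every agent then stores the correct total, no later than the start of round $k+2N$.

The totals of blocks before $k_1$ may be wrong, but an agent stops using them once its index reaches $k_1$. Thus, for all large $\kappa$ and all $t$ in round $\kappa$, we have $\xi_i(t)=\xi^{(k)}$ for some $k\ge\kappa-2N$.

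Put $f_i(t)=e^{\lambda t}e^{At}(\xi_i(t)-\xi)$. We use \eqref{eq:up}, the inequality $\alpha_\nu+\lambda\le h_\nu$, and $t_{\kappa+1}-t_{\kappa-2N}\le(2N+1)\kappa$ to obtain
\begin{align*}
\|f_i(t)\|&\le c_A(1+t)^n\max_\nu e^{h_\nu t}2^{-\ell_\nu(\kappa-2N)}\\
&\le c_A(1+\kappa^2)^ne^{(2N+1)h\kappa}\,2^{-(\kappa-2N)^{3/2}}.
\end{align*}
The right side tends to zero as $\kappa\to\infty$.

Finally, by \eqref{eq:agents} and \eqref{eq:input}, the scaled error $\zeta_i=e^{\lambda t}(x_i-e^{At}\xi)$ satisfies
\begin{equation}\label{eq:err}
\dot\zeta_i=(A+\lambda I+BK)\zeta_i-BKf_i.
\end{equation}
This is a Hurwitz system with a locally bounded input that tends to zero. Hence $\zeta_i\to0$, which is \eqref{eq:goal}. Also, $e^{\lambda t}u_i=K(\zeta_i-f_i)\to0$. $\square$

\begin{remark}
The delays considered in \cite{Garcia} correspond to $d=0$, where \eqref{eq:suff} always holds. Controllability implies that $(A+\lambda I,B)$ is stabilizable for every $\lambda$. Theorem~\ref{th:suff} therefore covers all agents, graphs, rates, and delays of the two theorems in that paper.
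\end{remark}

\begin{remark}
The state trajectories do not depend on the realized delays. We do not claim uniform convergence in the initial states, because $m_0$ depends on them. If the agents have distinct finite labels and use them as $\eta_i(0)$, then \eqref{eq:goal} holds uniformly on bounded sets of initial states. Indeed, $m_0=0$ in that case. On a bounded set, each name, and the value of $\xi_i$ in each round, ranges over a finite set. So all the waiting times and bounds in the proof can be chosen uniformly.
\end{remark}

\section{The largest inter-event time with directed graphs and uncertain delays}\label{sec:nec}
In the protocol above, an agent spends one share of its capacity on collecting the sum and another on distributing it. We now show that on some graphs no coding or triggering rule can merge the two. Call a nonempty set $J$ of roots \emph{exposed} if every $j\in J$ is the only neighbor of some agent outside $J$.

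\begin{theorem}\label{th:nec}
Let $\mathcal G$ have a spanning tree and $N\ge2$ agents. Suppose that some protocol, possibly designed for $\mathcal G$, achieves consensus with rate $\lambda$ on $\mathcal G$. Then $(A+\lambda I,B)$ is stabilizable and $C\ge h$. If $\mathcal G$ has an exposed set of $p$ roots, then
\begin{equation}\label{eq:nec}
C\ge(2-1/p)h.
\end{equation}
\end{theorem}

\textit{Proof}. If $(A+\lambda I,B)$ is not stabilizable, there is a $v\ne0$ with $v^*A=\mu v^*$, $v^*B=0$, and $\operatorname{Re}\mu\ge-\lambda$. Then $e^{\lambda t}|v^*(x_1(t)-x_2(t))|$ is nondecreasing, and it is positive for suitable initial states. This contradicts \eqref{eq:goal}.

For the remaining claims we may assume $d>0$. Let $J$ be any set of $p\ge1$ roots, not necessarily exposed.

\textit{Choice of delays}. Suppose that the $l$th packet of an agent is sent at time $s_l$. Deliver it on all outgoing links at time
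\[
d_0+(l-1)\tau+n_ld,\qquad n_l=\Big\lceil\frac{s_l-(l-1)\tau}{d}\Big\rceil.
\]
The delay lies in $[d_0,d_0+d)$. By rule 2), we have $0\le n_1\le n_2\le\cdots$. The order of packets is therefore preserved, and these delays are admissible.

Fix $T>0$. Let $Y_i$ be the list of arrival times and symbols of the packets of agent $i$ that arrive before $T$. With $n_0=0$, the differences $n_l-n_{l-1}$ and the symbols form a word of duration at most $T+\tau$, for $q=d$. This word determines $Y_i$. By Lemma~\ref{lem:count}, for any distribution of the initial states,
\begin{equation}\label{eq:HY}
H(Y_i)\le\ln W_d(T+\tau)\le CT+o(T).
\end{equation}
Also, all arrival times before $T$ lie in a fixed finite set $\Theta$.

\textit{Choice of initial states}. Let $x_i(0)=0$ for $i\notin J$. Let the vectors $r_jx_j(0)$, $j\in J$, be independent and uniform on $[0,1)^n$. Let $E_T$ be the event that
\[
c_Ae^{\lambda T}\|x_i(T)-e^{AT}\xi\|\ge1/2\quad\text{for some }i.
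\]
By \eqref{eq:goal} and bounded convergence, its probability $\varepsilon_T$ tends to zero as $T\to\infty$. Define
\[
Q_\nu=\max\big\{1,\lfloor e^{h_\nu T}(1+T)^{-n}\rfloor\big\},\quad
\Gamma=\prod_\nu\mathbb Z/Q_\nu\mathbb Z,
\]
and let $g=\ln|\Gamma|=hT+o(T)$.

Split $Q_\nu r_jx_{j\nu}(0)=Z_{j\nu}+\omega_{j\nu}$ into its integer and fractional parts. The vectors $Z_j$, $j\in J$, are independent and uniform on $\Gamma$, and they are jointly independent of $\omega$. Fix a value of $\omega$ for which the conditional probability of $E_T$ is at most $\varepsilon_T$. From now on the only randomness is $Z=(Z_j)_{j\in J}$. Let $S=\sum_{j\in J}Z_j$, with the sum taken in $\Gamma$.

Consider a coordinate with $Q_\nu>1$. Then $h_\nu=\alpha_\nu+\lambda$, and outside $E_T$ inequality \eqref{eq:down} gives
\[
Q_\nu\big|(e^{-AT}x_i(T)-\xi)_\nu\big|<1/2.
\]
The number $Q_\nu\xi_\nu-\sum_j\omega_{j\nu}$ equals the integer $\sum_jZ_{j\nu}$. So, outside $E_T$, rounding recovers $S$ from $x_i(T)$. By Fano's inequality, for every agent $i$,
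\begin{equation}\label{eq:fano}
H(S\mid x_i(T))\le\delta,\qquad\delta=\ln2+\varepsilon_Tg=o(T).
\end{equation}

\textit{The broadcasts of $J$ reveal every $Z_j$}. Write $Y=(Y_i)_{i\in\mathcal V}$ and $Y_J=(Y_j)_{j\in J}$. Let $y$ be a possible value of $Y$. We claim that $Y=y$ if and only if the following holds for every agent $i$: the rule of $i$, started at $x_i(0)$ and supplied with the lists $y_{i(1)},\dots,y_{i(N_i)}$, produces the list $y_i$ under the chosen delays.

Necessity is clear. For sufficiency, suppose that $Y$ and $y$ agree before a time $\theta\in\Theta$. By causality, the actual broadcasts in $[0,\theta]$ are those produced from $y$. Hence the arrivals at $\theta$ agree too, and the claim follows by induction over $\Theta$. The same induction, applied to the agents outside $J$, whose initial states are fixed, shows that $Y$ is a function of $Y_J$.

By the claim, the event $\{Y=y\}$ imposes a separate condition on each $Z_j$. The $Z_j$ are therefore conditionally independent given $Y$. Let $Z_{-j}$ denote all of them except $Z_j$. For any agent $i\ne j$, the state $x_i(T)$ is a function of $(Y,Z_{-j})$. Thus \eqref{eq:fano} yields
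\[
H(Z_j\mid Y)=H(Z_j\mid Y,Z_{-j})=H(S\mid Y,Z_{-j})\le\delta.
\]
Summing over $j\in J$, we obtain
\begin{equation}\label{eq:reveal}
H(Z\mid Y_J)=H(Z\mid Y)\le p\delta.
\end{equation}
For $J=\{j\}$, this gives $H(Y_j)\ge g-\delta$. Together with \eqref{eq:HY}, it proves $C\ge h$.

\textit{Each exposed root must also reveal $S$}. Now let $J$ be exposed. For $j\in J$, choose $i\notin J$ whose only neighbor is $j$. Then $x_i(T)$ is a function of $Y_j$, so $I(Y_j;S)\ge g-\delta$ by \eqref{eq:fano}. Moreover, $H(Z\mid S)=(p-1)g$, and \eqref{eq:reveal} gives
\begin{align*}
\sum_{j\in J}H(Y_j\mid S)&\ge H(Y_J\mid S)\ge I(Y_J;Z\mid S)\\
&\ge(p-1)g-p\delta.
\end{align*}
Since $H(Y_j)=I(Y_j;S)+H(Y_j\mid S)$, it follows that
\[
\sum_{j\in J}H(Y_j)\ge(2p-1)g-2p\delta.
\]
Apply \eqref{eq:HY}, divide by $pT$, and let $T\to\infty$. The result is \eqref{eq:nec}. $\square$

The two theorems combine into the main result.

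\begin{theorem}\label{th:main}
Let $\lambda\ge0$, and let communication obey rules 1)--3). The following statements are equivalent.
\begin{enumerate}
\item[(a)] One fully distributed protocol achieves consensus with rate $\lambda$ on every directed graph with a spanning tree.
\item[(b)] On every undirected tree of maximum degree at most three, some protocol designed for that tree achieves consensus with rate $\lambda$.
\item[(c)] The pair $(A+\lambda I,B)$ is stabilizable and
\begin{equation}\label{eq:main}
Me^{-2h\tau}+e^{-2hd}\ge1.
\end{equation}
\end{enumerate}
If $h,d>0$, then \eqref{eq:main} is equivalent to $\tau\le\tau^*$, with $\tau^*$ given by \eqref{eq:taustar}. If $hd=0$, it holds for every $\tau$.
\end{theorem}

\textit{Proof}. By the definition of $C$, inequality \eqref{eq:main} is equivalent to $C\ge2h$. Since $C>0$, it implies \eqref{eq:suff} for every $\rho$. So (c) implies (a) by Theorem~\ref{th:suff}. Clearly (a) implies (b).

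Assume (b). Take an undirected path with $p$ vertices and attach one new leaf to each of them. The result is a tree of maximum degree at most three, in which the path is an exposed set. Theorem~\ref{th:nec} gives stabilizability and $C\ge(2-1/p)h$. Letting $p\to\infty$ proves (c). The last two assertions follow by solving \eqref{eq:main} for $\tau$. $\square$

\begin{remark}
The factor $2-1/\rho$ in Theorem~\ref{th:suff} is optimal for every $\rho$. Take any graph with $\rho$ roots and give each root a new follower that listens only to it. The roots are unchanged and now form an exposed set. For stabilizable $(A+\lambda I,B)$, consensus on this graph is possible if $C>(2-1/\rho)h$ and impossible if $C<(2-1/\rho)h$. Likewise, the critical value of $C$ is $h$ on every graph with $N\ge2$ and a single root.
\end{remark}

\begin{remark}
Suppose that $M\ge2$ and that every agent must broadcast exactly at the multiples of $\tau$. Then Lemma~\ref{lem:round} holds with $C=(\ln M)/\tau$, using the payloads alone. So does the bound $H(Y_i)\le CT+o(T)$, using the constant delay $d_0$. The rest of both proofs is unchanged, and the largest period that works on all graphs is $(\ln M)/(2h)$. For $h,d>0$, the freedom to choose the broadcasting instants therefore lengthens the inter-event time by exactly $-\ln(1-e^{-2hd})/(2h)$, whatever the packet size.
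\end{remark}

\begin{remark}
The factor $2$ is the price of averaging. Suppose that \eqref{eq:goal} is required only for some $\xi$ in the convex hull of the initial states. The agents can then put all the weight on the first root class and distribute its blocks without collecting anything, so $C>h$ can replace \eqref{eq:suff}. The condition $C\ge h$ remains necessary on the graph with the single edge $1\to2$. There agent $1$ hears nothing, and the case $x_2(0)=x_1(0)$ forces it to follow $e^{At}x_1(0)$, so Theorem~\ref{th:nec} applies.
\end{remark}

\section{Example}\label{sec:example}
The six agents in \cite{Garcia} have
\[
A=\begin{bmatrix}0.192&-0.439\\0.431&0.108\end{bmatrix},\qquad
B=\begin{bmatrix}-1.45\\0.93\end{bmatrix},
\]
and $\lambda=0.03$. With real-valued packets and a known constant delay of $0.004$ seconds, the inter-event bound reported there is about $0.001$ seconds.

The pair $(A,B)$ is controllable, and both eigenvalues of $A$ have real part $0.15$. Hence $h=0.36$. Formula \eqref{eq:taustar} gives the following values, for any $d_0$.
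\begin{center}
\begin{tabular}{ccc}
\hline
$M$ & $d$ (seconds) & $\tau^*$ (seconds, rounded)\\
\hline
$1$ & $0.004$ & $8.13$\\
$1$ & $1$ & $0.93$\\
$256$ & $1$ & $8.63$\\
\hline
\end{tabular}
\end{center}

The graph used in \cite{Garcia} has the four roots $1,2,3,6$. The set $\{1,3\}$ is exposed, because agents $2$ and $4$ listen only to agents $1$ and $3$, respectively. For $M=1$ and $d=0.004$, Theorem~\ref{th:suff} shows that $\tau=9.4$ seconds is achievable on this graph. Theorem~\ref{th:nec} shows that $\tau=11.4$ seconds is not. These figures concern the asymptotic requirement \eqref{eq:goal} and do not compare transient performance.

\section{Conclusions}\label{sec:concl}
For linear agents with a common clock, finite packets, and order-preserving links with bounded delays, we have found the exact condition under which deterministic protocols can achieve weighted-average consensus at a given rate on all directed graphs with a spanning tree. The condition gives the largest graph-independent minimum inter-event time in closed form, and anonymous agents attain it without global information. We have not determined the critical capacity of each individual graph, which lies between $h$ and $(2-1/\rho)h$ when $N\ge2$. It also remains open whether the limit can be approached with bounded memory.

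\end{document}
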